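# Courtesy under Quotas: Vacancy Chains and the Time to Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the access quota of the CA³NONY framework does to learning. Under the quota, an agent who wins an early slot abandons a later one, and the resulting vacancy chains couple all the contexts. For $N=RK$ agents, $R$ resources and $K$ contexts, we prove that the expected convergence time is $\Theta(N+K\ln^2K)$ steps, with explicit constants. For one resource it is asymptotic to $c(p)N\ln^2N$, where $c$ is given by a variational formula in the back-off probability $p$. For $R\gg\ln^2K$ it is asymptotic to $\pi^2N/6$, whatever $p$ is. The value $p=2-\sqrt2$, proposed as optimal under high congestion, is not optimal: with one resource it takes asymptotically over 30% longer than $p=0.9$.

## 1 Introduction

Agents who share indivisible resources often need to settle into a rota without communicating. Danassis and Faltings [6] proposed a framework for this purpose, CA³NONY, with two ingredients. The first is a convention of courtesy: colliding agents back off with a constant probability $p$. The second is a quota of one successful access per episode of $K$ steps, which deters monopolization.

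The quota was introduced for its effect on incentives. The convergence bound in [6], and the recommendation $p=2-\sqrt2$ drawn from it, come from the analysis of a rule with no quota [4]. In that rule the steps of an episode are learned independently, and every win is final.

Neither property survives the quota. An agent who owns the last step of the episode may later win the first. It then gives up the last step, which must be contested again, and the new winner may give up something in turn. We ask how long this cascade lasts, and what level of courtesy it calls for. The main contributions are:

- Upper and lower bounds on the convergence time of the rule with its quota, of matching order for every $R$ and $K$.
- The exact leading term for one resource and for $R\gg\ln^2K$. At $p=2-\sqrt2$ the leading term is determined to within 0.1% in every regime.
- A proof that, with one resource, every $p\le3/4$ is asymptotically slower than $p=0.9$.

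## 2 Related Work

The learning rule is due to Cigler and Faltings [4]. Danassis and Faltings [6] sharpened the dependence of its analysis on $p$, and stated the bound
$$O\big(N(\log K+1)(\log N+R)\big)$$
for CA³NONY. Our bound is smaller by a factor of order at least $R$. The same style of analysis was used for the matching heuristic ALMA [7], where wins are again final.

Learning a collision-free schedule is also studied in medium access control [11]. Dester [9] recently found sharp limit laws for an ALOHA protocol with permanent reservations. The constant $\pi^2/6$ appears there because the last $j$ stations search for the last $j$ slots. Our linear term has the same origin. The term $K\ln^2K$ and its constant, which reflect abandoned reservations, are our main subject.

A single contest for a resource is a coin-tossing election [14]. Its success probability is known to oscillate with the logarithm of the number of contestants [2, 10]. Vacancy chains are a classical notion in labor markets [1, 17]. Ours resemble ancestral lines in a random recursive tree, and the use of large deviations to find the longest one follows the study of tree heights [3, 16] and of time-inhomogeneous branching random walks [12, 15]. Those results do not apply directly, because our chains interact: each one changes the set of contestants in the elections of the others.

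## 3 The Convention under a Quota

### 3.1 The Learning Rule

There are $N=RK$ agents, as in the experiments of [6]. Each episode $t=1,2,\dots$ presents the contexts $k=1,\dots,K$ in order, one per step. A *slot* is a pair $(k,r)$ of a context and a resource. Agent $n$ stores an action $g_n(k)\in\{Y,A_1,\dots,A_R\}$ for each context. These actions are initially independent and uniform.

The *pool* $P_k(t)$ consists of the agents who have not succeeded in a context before $k$ during episode $t$. The members of the pool with $g_n(k)=A_r$ are the *claimants* of $(k,r)$. A slot is *free*, *held* or *contested* if it has zero, one or several claimants. It is *vacant* if it is not held. Algorithm 1 of [6] is as follows.

- A sole claimant, the *holder*, succeeds.
- Each claimant of a contested slot independently sets $g_n(k)\leftarrow Y$ with probability $p$.
- An agent with $g_n(k)=Y$ yields and monitors a uniformly random resource $r$. If the slot is free, the agent *adopts* it by setting $g_n(k)\leftarrow A_r$.

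Let $\tau$ be the first episode in which all slots are held. The convergence time in steps is $T=K\tau$.

Throughout, $p\in(0,1)$ is fixed and constants may depend on it. We write
$$q=1-p,\qquad \lambda=\ln(1/q),\qquad \ell=\ln N,\qquad L=\ln K.$$
"With high probability" (w.h.p.) means with probability tending to 1. In a notional episode 0, all slots are free, all pools are full, and the initial actions count as adoptions.

### 3.2 Vacancy Chains

**Lemma 3.1.** *We have $P_k(t+1)\subseteq P_k(t)$. A holder keeps its slot until it leaves the pool, and the slot is then free.*

*Proof.* We use induction on $k$. The first pool is constant. Assume that the pools of context $k$ are nested, and let $n$ hold $(k,r)$ in episode $t$. Nobody adopts a held slot, and nobody re-enters the pool, so $n$ is the only possible claimant in episode $t+1$. Hence in that episode $n$ succeeds in context $k$ or earlier. The pools of context $k+1$ are therefore nested. ∎

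Call $m=K-k+1$ the *level* of context $k$. Let $V_k(t)$ count the vacant slots in contexts $1,\dots,k$. Then
$$|P_k(t)|=mR+V_{k-1}(t).\tag{1}$$
Thus $V_k(t)$ is nonincreasing in $t$, and the allocation reached in episode $\tau$ is final. At least $mR$ agents never leave $P_k$. We call them *permanent* for context $k$. Let $\sigma$ be the first episode $t\geq1$ with $V_{K-1}(t)=0$.

Place one *chain* on each slot in episode 0. When agent $n$ wins a vacant slot in episode $t$, its chain moves to the slot that $n$ held in episode $t-1$, which lies in a later context. If there is no such slot, the chain ends. By Lemma 3.1, each vacant slot carries exactly one chain.

For a chain that starts in a context at most $k$, let $t_k$ be the episode in which it leaves its last slot among contexts $1,\dots,k$. Let $n_k$ be the winner of that slot. Then
$$n_k\in P_{k+1}(t_k-1)\setminus P_{k+1}(t_k).\tag{2}$$
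Different chains have different agents $n_k$, and $V_k(t)$ is the number of these chains with $t_k>t$.

### 3.3 Rate of Convergence

The probability that an election among $x$ agents produces a winner is asymptotically
$$h(x)=p\sum_{i\in\mathbb Z}xq^ie^{-xq^i}.$$
This function is smooth, takes values in $(0,1)$, and satisfies $h(qx)=h(x)$. Let $h_{\min}$ be its minimum, and put $\theta_{\max}=-\ln(1-h_{\min})$. Define
$$\mu(x,y)=\frac{ye^x}{1-(1-y)e^x},$$
$$\Psi(\theta,y)=\frac1\theta\int_0^1\mu(\theta u,y)\,du=\frac{y}{(1-y)\theta^2}\ln\frac{y}{1-(1-y)e^\theta}.$$
Here $\mu(\cdot,y)$ is the moment generating function of a geometric variable on $\{1,2,\dots\}$ with success probability $y$. Our two constants are
$$c(p)=\frac1\lambda\inf_{0<\theta<\theta_{\max}}\int_0^1\Psi\big(\theta,h(q^\phi)\big)\,d\phi,\qquad 
\bar c(p)=\frac1\lambda\inf_{0<\theta<\theta_{\max}}\Psi(\theta,h_{\min}).$$
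They differ only through the oscillation of $h$.

**Theorem 3.2.** *As $N=RK\to\infty$, in any manner,*
$$(1-o(1))\Big(\frac{\pi^2}{6}N+c(p)K\ln^2K\Big)\le \mathbb E T\le(1+o(1))\Big(\frac{\pi^2}{6}N+\bar c(p)K\ln^2K\Big).$$
*If $R=1$, then $T/(N\ln^2N)\to c(p)$ in $L^1$.*

Informally, a late chain visits level $m$ with probability about $1/m$. There it waits through a geometric number of elections, each lasting about $(\ln m)/\lambda$ episodes. The constant $c(p)$ describes the slowest chain. After that, the last unserved agents must find the last free resources.

*Proof.* The appendix establishes three estimates.

**(I)** $\mathbb E\sigma=O(\ell^2)$. If $R\le\ell^3$, then $\mathbb E(\sigma/\ell^2-\bar c)^+\to0$. For $R=1$ this holds with $c$ in place of $\bar c$.

**(II)** Suppose $R\le\ell^3$. For each $\eta\in(0,c)$ there is $\gamma>0$ such that $V_{K-1}(t_0)\ge K^\gamma$ w.h.p., where $t_0=\lfloor(c-\eta)L^2\rfloor$.

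**(III)** $\mathbb E(\tau-\sigma)=O(R)$, and $\mathbb E(\tau-\sigma)\le(\pi^2/6+o(1))R$ as $R\to\infty$. Conversely, let $U(t)$ count those of the $R$ permanent agents of context $K$ who hold no slot in episode $t$. Condition on the entire evolution of the earlier contexts, and on any history of context $K$ with $U(t)>R/2$. Then the expectation of $\tau-t$ is at least $(\pi^2/6-o(1))R$, uniformly as $R\to\infty$.

If $R\le\ell^3$ then $L\sim\ell$, and otherwise $\ell^2=o(R)$. So (I) and (III) give the upper bound. For the lower bound we pass to subsequences and distinguish three cases.

If $R$ is bounded, (II) suffices.

If $R\to\infty$ and $R\le\ell^3$, then w.h.p. $|P_K(t_0)|\ge K^\gamma$. By symmetry within this pool, some permanent agent is a holder with probability at most $R^2/K^\gamma\to0$. Thus $U(t_0)=R$ w.h.p., and (III) applies at time $t_0$.

If $R>\ell^3$, then w.h.p. only $(1/e+o(1))R$ permanent agents have an initial action shared by no other permanent agent. Thus $U(1)>R/2$ w.h.p., and (III) applies at time 1.

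For $R=1$, estimates (I) and (III) control the positive part of $\tau/\ell^2-c$, and (II) controls the negative part. ∎

### 3.4 The Level of Courtesy

The value $p_0=2-\sqrt2$ was obtained in [6] by minimizing an upper bound. It does not minimize the convergence time itself.

**Corollary 3.3.** *The following hold for large $N$.*

1. *If $R=1$, every fixed $p\le3/4$ gives a larger $\mathbb ET$ than $p=0.9$. For $p=p_0$ the ratio exceeds $1.3$.*
2. *If $R=o(\ln^2K)$, then $\mathbb ET$ at $p_0$ is more than $1.2$ times its value at $p=0.8$.*
3. *If $\ln^2K=o(R)$, then $\mathbb ET\sim\pi^2N/6$ for every fixed $p$.*

*Proof.* Apply Theorem 3.2 with the following inequalities, which are verified in Section 4:
$$3.286<c(p_0)\le\bar c(p_0)<3.289,\qquad \bar c(0.8)<2.67,$$
$$c(0.9)<2.51,\qquad c(p)>2.56\ \text{ for }p\le3/4.\qquad∎$$

The third statement is consistent with the experiments of [6] at $R=K$, where the convergence time varied little with $p$.

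## 4 Evaluation of the Constants

The Fourier coefficients of $\phi\mapsto h(q^\phi)$ are $\bar h\,\Gamma(1+2\pi\mathrm ij/\lambda)$, where $\bar h=p/\lambda$. Since $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y$,
$$|h/\bar h-1|\le\alpha:=2\sum_{j\ge1}\Big(\frac{2\pi^2j/\lambda}{\sinh(2\pi^2j/\lambda)}\Big)^{1/2}.$$
The function $\Psi$ is convex in $\theta$, and is convex and decreasing in $y$. Therefore, for every $\theta$ at which the right side is finite,
$$\inf_{\theta'}\Psi(\theta',\bar h)\le\lambda c(p)\le\tfrac12\Psi\big(\theta,\bar h(1-\alpha)\big)+\tfrac12\Psi\big(\theta,\bar h(1+\alpha)\big).\tag{3}$$

| $p$ | $\lambda$ | $\bar h$ | bound on $\alpha$ | values of $\Psi$ |
|---|---|---|---|---|
| $p_0$ | 0.881374 | 0.664629 | 0.00019 | $\Psi(0.69,0.6645)<2.898$ |
| 0.8 | 1.609438 | 0.497068 | 0.022 | $\Psi(0.45,0.486)<4.292$ |
| 0.9 | 2.302585 | 0.390865 | 0.117 | $\Psi(0.32,0.345)<6.48$, $\Psi(0.32,0.436)<5.06$ |

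The table and (3) give the three upper bounds.

At $p_0$, the values of $\Psi(\theta,\bar h)$ for $\theta=0.68,0.69,0.70$ are $2.8978,\ 2.8971,\ 2.8978$. By convexity the infimum exceeds $2.8962$, so $c(p_0)>3.286$.

Finally, put
$$\chi(y)=y\inf_\theta\Psi(\theta,y)=\inf_x\frac1x\int_0^1\Big(1-\frac{1-e^{-xyu}}y\Big)^{-1}du,$$
where $x>0$ ranges over the values that keep the bracket positive. The integrand decreases in $y$, and $\bar h$ decreases in $p$. So $\chi(\bar h)$ is nondecreasing in $p$, and (3) gives $c(p)\ge\chi(\bar h)/p$.

For $p\le p_0$, we use $\chi(1)=\min_x(e^x-1)/x^2>1.54$ to get $c(p)>2.62$. For $p_0\le p\le3/4$, we get $c(p)>3.286\,p_0/0.75>2.56$.

A rough quadrature, on which no result depends, places the minimum of $c$ near $p=0.9$, with value about $2.45$.

## 5 Conclusion

A quota turns independent contests into a cascade of vacancies. Convergence then has two costs: the slowest vacancy chain, and the search for the last free resources. They balance at $R\asymp\ln^2K$, and to leading order only the first depends on courtesy.

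For $2\le R=O(\ln^2K)$ we have only bracketed the constant of the first cost between $c$ and $\bar c$. Simultaneous elections in one context can shift each other's phase in $h$, and whether this changes the constant remains open.

## A Appendix

### A.1 Rounds

For each context, sample in advance every agent's initial action, together with a back-off coin and a monitoring choice for every episode. Let $\mathcal G_k$ be generated by the variables of contexts $1,\dots,k$. When studying context $k$ we always condition on $\mathcal G_{k-1}$. This fixes the whole sequence $P_k(\cdot)$ and leaves the variables of context $k$ independent.

We use the following symmetry. Permuting these variables among the members of $P_k(t)$ preserves their law, and permutes those agents' behavior through episode $t$. Call an event *$t$-symmetric* if it is invariant under these permutations and depends only on variables from episodes before $t$.

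A *round* starts when a slot is free, say in episode $t$. Let $s\ge t$ be the first episode in which the set $J$ of pool members adopting the slot is nonempty. The round ends in the first episode $t'>s$ in which the slot is held (a *win*) or free (a *failure*).

The *lifetime* of an agent in $J$ is the least $i\ge1$ for which its coin in episode $s+i$ says to back off. Lifetimes are independent and geometric. If $M$ is their maximum, then $t'\le s+M+1$. Let $h_j$ be the probability that $j$ lifetimes have a unique maximum.

**Lemma A.1.**

*(a) We have $h_j-h(j)\to0$ and $h_j\ge h_*:=2q/(1+q)$. The expected number of lifetimes attaining the maximum is at most $1/q$.*

*(b) From any state in which a slot is contested, its round fails with probability at least some $c_0=c_0(p)>0$.*

*(c) Let $t\ge1$ and $S\subseteq P_k(t)$. The probability that a given slot is free in episode $t$, and is adopted then by fewer than $p|S|/(4R^2)-R$ members of $S$, is at most $\exp(-p|S|/(16R^2))$.*

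*Proof.* (a) We have $h_j=p\sum_{i\ge0}jq^i(1-q^i)^{j-1}$. The limit is classical [2, 10], and the lower bound is proved in the appendix of [6]. The expected number of maxima is $\sum_{i\ge1}jpq^{i-1}(1-q^i)^{j-1}\le h_j/q$.

(b) In a contested episode, let $j$ count the claimants who remain in the next pool. The next episode is a failure with probability $p^j$ and a win with probability $jqp^{j-1}$. During the round $j$ is nonincreasing, and each positive value occurs at most $1/p$ times in expectation. Hence
$$\Pr(\text{win})\le\frac{j_0q}p\Pr(\text{failure})+\sum_{j>j_0}jqp^{j-2}.$$
Choose $j_0$ so that the sum is at most $1/2$.

(c) Let the slot be $(k,r)$. For $t\ge2$, consider an agent whose coin in episode $t-1$ says to back off and whose monitoring choices in episodes $t-1$ and $t$ are both $r$. If the slot is free in episode $t$, this agent either was a holder in episode $t-1$ or adopts the slot in episode $t$. There were at most $R$ holders. For $t=1$, consider instead an agent who starts with $Y$ and monitors $r$. In either case, agents qualify independently with probability at least $p/(2R^2)$. Apply the Chernoff bound. ∎

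### A.2 Proof of Estimate (I)

The pool may shrink during a round, to a size at which $h$ is smaller. The proof rests on the fact that $h(a)/a$ is decreasing, even though $h$ oscillates. This allows a potential that is monotone in the pool size.

We treat three cases together:

- (i) $R$ is arbitrary and $\hat h\equiv h_*$;
- (ii) $R=1$ and $\hat h=h$;
- (iii) $R\le\ell^3$ and $\hat h\equiv h_{\min}$.

Fix $\theta>0$ with $1-e^{-\theta}<\min\hat h$. Put $\beta=\theta\lambda/\ell$ and
$$\kappa(a)=\varepsilon+\frac{1-a^{-\theta/\ell}}{\hat h(a)},\qquad1\le a\le N,$$
where $\varepsilon>0$ is small enough that $\kappa\le1-\varepsilon$. In each case $a\kappa(a)$ is nondecreasing and has bounded derivative. Define
$$F(0)=1,\qquad w(a)=\frac{F(0)+\dots+F(a)}{a+1},\qquad F(a)=\frac{w(a-1)}{1-\kappa(a)}.$$
Then $w(a)=\big(1-\frac{a\kappa(a)}{a+1}\big)F(a)\ge\varepsilon F(a)$, and
$$0\le\frac{F(a+1)}{F(a)}-1=\frac{(a+1)\kappa(a+1)-a\kappa(a)}{(a+1)(1-\kappa(a+1))}\le\frac Ca.\tag{4}$$
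In particular, $F$ and $w$ are nondecreasing and at least 1.

Let $u_0=\varepsilon h_*/(2\theta)$. In case (iii) only, we *discard* a chain if one of its rounds in a context before $K$ starts in an episode $t\ge1$, with pool size above $N^{u_0}$, and has $|J|<\ell$. All values attached to a discarded chain are zero.

**Lemma A.2.** *Let $N$ be large and $m\ge2$. Condition on a $t$-symmetric event, with $t\ge1$, on which a given slot of context $k$ is free in episode $t$. If the slot is next won in episode $t''$, then*
$$\mathbb E\big[e^{\beta t''}w(|P_k(t'')|-1)\big]\le e^{\beta t}F(|P_k(t)|).$$

*Proof.* Consider one round, with $a=|P_k(t)|$ and $a'=|P_k(t')|$. Give it the value $\xi=w(a'-1)$ after a win and $\xi=F(a')$ after a failure. It suffices to prove
$$\mathbb E\big[e^{\beta(t'-t)}\xi\big]\le F(a).\tag{5}$$
Indeed, a failure in episode $t'$ leaves us on a $t'$-symmetric event, so (5) can be iterated. Fatou's lemma then gives the claim, and shows that the number of rounds is finite.

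Rank the agents $0,1,\dots$ so that every pool of context $k$ is an initial segment. Let $b$ be the winner's rank after a win, and let $b=a'$ after a failure. By symmetry, a winner in episode $t'$ is uniform on $P_k(t')$. So we may replace $\xi$ by $F(b)$ in (5).

Suppose that $J$ has a unique longest-lived member. Either that member wins the round, or it has left the pool by episode $t'$. In both cases $b$ is at most its rank. Given $s$, $M$, $|J|$ and uniqueness, that member is uniform on $P_k(s)$. The conditional mean of $F(b)$ is therefore at most $w(a-1)=(1-\kappa(a))F(a)$. Without uniqueness we use $F(b)\le F(a)$.

Next we bound the duration. At least $R$ members of $P_k(t+1)$ are not holders in episode $t$. Each of them, independently and with probability at least $p/R$, either monitors the slot in episode $t$, or backs off then and monitors it in episode $t+1$. Thus $\Pr(s\ge t+2)\le e^{-p}$ from every state. Also $\Pr(M>\lambda^{-1}\ln a+x)\le q^{x-1}$. Consequently
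$$s-t+M+1\le\lambda^{-1}\ln a+X,$$
where $X\ge0$ has a uniformly exponential tail. Since $\beta\to0$, the left side of (5) is at most
$$F(a)\,a^{\theta/\ell}\big(1+o(1)-\kappa(a)\rho\big),\tag{6}$$
where $\rho\ge h_*$ is the probability that the maximum is unique or the chain is discarded.

If $a\le N^{u_0}$, then $\kappa(a)\rho\ge\varepsilon h_*\ge1-a^{-\theta/\ell}+\varepsilon h_*/2$.

If $a>N^{u_0}$, then $\rho\ge\hat h(a)-o(1)$ by Lemma A.1(a). In case (ii) this is because $J$ is the whole pool, and in case (iii) because small sets $J$ are discarded. Hence $\kappa(a)\rho\ge1-a^{-\theta/\ell}+\varepsilon h_*-o(1)$.

Either way, (6) is at most $F(a)$. ∎

Now follow one chain, and put $\Phi_k=e^{\beta t_k}w(|P_{k+1}(t_k)|)$. Its first round has at most $N$ contestants, so that round's duration has a bounded exponential moment of order $\beta$. By Lemma A.2, $\mathbb E\Phi_k\le CF(N)$ in the chain's starting context.

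For a later context $k<K$, write $(t,n)=(t_{k-1},n_{k-1})$ and $a=|P_k(t)|$. Let $j\le R$ count the members of $P_k(t)\cup\{n\}$ who hold a slot of context $k$ in episode $t-1$. By (2) and symmetry, given $j$, agent $n$ is one of them with probability $j/(a+1)$.

If it is not, then $t_k=t$ and $|P_{k+1}(t)|\le a-j$. The event that $n$ holds a specified slot in episode $t-1$ is $t$-symmetric, so Lemma A.2 applies to it. Using (4) and $a\ge mR$, we obtain
$$\mathbb E[\Phi_k\mid\mathcal G_{k-1}]\le e^{\beta t}\,\mathbb E\Big[\frac{F(0)+\dots+F(a-j)+jF(a)}{a+1}\,\Big|\,\mathcal G_{k-1}\Big]\le\Big(1+\frac C{m^2}\Big)\Phi_{k-1}.$$
The product of these factors is bounded. Markov's inequality and a union bound over the chains give
$$\Pr(\sigma>t,\text{ no chain discarded})\le CNw(N)e^{-\beta t}.\tag{7}$$

We have $w(a)/w(a-1)=1+\big((1-\kappa(a))^{-1}-1\big)/(a+1)$. Therefore
$$\frac{\ln(Nw(N))}\ell\le\frac1\ell\sum_{a\le N}\frac1{a(1-\kappa(a))}+o(1)\longrightarrow\int_0^1\!\!\int_0^1\Big(1-\varepsilon-\frac{1-e^{-\theta u}}{\hat h(q^\phi)}\Big)^{-1}du\,d\phi.$$
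The limit follows by summing over each period of $\hat h$, on which $u=(\ln a)/\ell$ is nearly constant. As $\varepsilon\to0$, the integral tends to $\theta\int_0^1\Psi(\theta,\hat h(q^\phi))\,d\phi$.

Case (i) shows that $\sigma/\ell^2$ has a uniformly exponential tail, so it is uniformly integrable. It also shows that $\sigma\le N$ w.h.p. Lemma A.1(c), with a union bound over slots and over episodes up to $N$, then shows that in case (iii) w.h.p. nothing is discarded. Optimizing (7) over $\theta$ in cases (ii) and (iii) proves (I). ∎

### A.3 Proof of Estimate (II)

Assume $R\le\ell^3$. For $0\le x,\theta<\theta_{\max}$, define
$$\Lambda(x)=\int_0^1\mu(x,h(q^\phi))\,d\phi-1,\qquad I(x)=x\Lambda'(x)-\Lambda(x),\qquad Q(\theta)=1+\int_0^1\Lambda(\theta u)\,du.$$
Then $\lambda c=\inf_\theta Q(\theta)/\theta$. The function $I$ increases strictly from 0, and
$$\theta Q'(\theta)-Q(\theta)=\int_0^1I(\theta u)\,du-1.$$

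Since $h$ is smooth, $\Lambda(\theta)\to\infty$ as $\theta\uparrow\theta_{\max}$. The identity $\theta Q'+Q=\Lambda+1$ then forces $Q'\to\infty$. By convexity, $\theta Q'(\theta)-Q(\theta)\ge\theta_1Q'(\theta)-Q(\theta_1)$ for any fixed $\theta_1\in(0,\theta_{\max})$, so this also tends to infinity. Hence the infimum is attained at an interior point $\theta^*$, where
$$\int_0^1I(\theta^*u)\,du=1,\qquad\lambda c=\int_0^1u\Lambda'(\theta^*u)\,du.\tag{8}$$

We first show that a vacancy has a reasonable chance of persisting.

**Lemma A.3.** *Fix $\gamma>0$. Let $m\ge K^\gamma$, $t\ge1$ and $D\le K$. Suppose that, given $\mathcal G_{k-1}$, context $k$ has a vacancy during $[t,t+D]$ with probability $v$. For large $K$, it then has a vacancy in episode $t+D$ with probability at least*
$$v\,e^{-C(1+D/L)}-\exp(-K^{\gamma/2}),\qquad C=C(p,\gamma).$$

*Proof.* Follow a slot that is vacant at the first such time. If it is contested, its round fails with probability at least $c_0$.

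Call a free episode of a slot exceptional if fewer than $K^{\gamma/2}$ permanent agents adopt it. Otherwise, w.h.p. two permanent adopters have lifetimes at least $\gamma L/(4\lambda)$. By Lemma A.1(b), the round then lasts that long and fails with probability at least $c_0/2$.

So, with conditional probability at least $(c_0/2)^{2+4\lambda D/(\gamma L)}$, the slot stays vacant through episode $t+D$ or an exception occurs by then. By Lemma A.1(c), exceptions have total probability at most $R(D+1)e^{-pm/(16R)}\le\exp(-K^{\gamma/2})$. ∎

Let $V^{(u)}(t)$ count the vacancies in episode $t$ at levels above $K^u$. The next lemma trades a smaller number of chains for a later time.

**Lemma A.4.** *Fix $\gamma>0$, and then a sufficiently small $\delta>0$. Let $\gamma+\delta\le u\le1$ and $0\le x\le\theta^*$. Let*
$$b\le u-\gamma,\qquad0<b'<b-\delta I(x),\qquad0<d<\delta(u-\delta)\Lambda'(x)/\lambda.$$
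*If $t\ge1$ is deterministic and $V^{(u)}(t)\ge K^b$ w.h.p., then $V^{(u-\delta)}(t^*)\ge K^{b'}$ w.h.p., where $t^*=t+\lfloor dL^2\rfloor$.*

*Proof.* Reveal the contexts of level above $K^u$. Mark $\nu=\lceil K^b\rceil$ of the chains that are still there in episode $t$. Then reveal the contexts with $K^{u-\delta}<m\le K^u$ in order. Taking $\delta\le\gamma/4$, we have $\nu/m\le2K^{-3\gamma/4}$.

We compare the process with independent balls thrown into $\nu$ bins, one bin per marked chain. Fix a small $\varepsilon>0$ and a large $j_0$. The ball of level $m$ enters each bin with probability $(1-\varepsilon)/m$, and is otherwise lost. It carries an independent weight, which is the minimum of $j_0$ and a geometric variable with success probability $h(m)$.

Given $\mathcal G_{k-1}$, context $k$ is of one of three types. In each case we couple its ball to it, using auxiliary randomness.

*Finished contexts.* These have $V_{k-1}(t^*)\ge\nu$. We throw the ball independently.

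*Busy contexts.* These are not finished, and have a vacancy during $[t,t^*]$ with conditional probability at least $K^{-\gamma/2}$. Since $d=O(\delta)$, Lemma A.3 gives a vacancy in episode $t^*$ with probability at least $\nu/m$, provided $\delta$ is small. We couple so that this vacancy is present whenever the ball enters a bin.

*Calm contexts.* These are the rest. Given that all slots are held in episode $t$, the holders form a uniform $R$-subset of $P_k(t)$. A departing holder creates a vacancy, so
$$|P_k(t^*)|/|P_k(t)|=1-O(K^{-\gamma/2}).$$
By (1), $|P_k(t^*)|<mR+\nu$. Hence $|P_k(t)|=mR(1+O(K^{-\gamma/2}))$, and only an $O(K^{-\gamma/2})$ fraction of this pool is not permanent.

The agent $n_{k-1}$ of a marked chain is a nonpermanent member of $P_k(t)$. Let $E_i$ be the event that, in episode $t$, the agent of chain $i$ holds a slot and permanent agents hold the other $R-1$ slots. These events are disjoint, and each has probability $(1-o(1))/m$.

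On $E_i$, chain $i$ later enters this slot, while the other slots stay held. At the start of each of its rounds, every nonholder in the pool is yielding. So w.h.p. there are $(1+o(1))m$ adopters, all but $o(m)$ of them permanent.

Call the round *long* if it lasts at least $(1-\varepsilon)(u-\delta)L/\lambda$ episodes. This happens w.h.p., since two permanent adopters live that long. The round fails whenever the maximum lifetime is tied and is attained only by permanent agents. By Lemma A.1(a), this has probability $1-h(m)-o(1)$. Thus, for large $K$ and $1\le j\le j_0$,
$$\Pr(E_i\text{ and at least }j\text{ long rounds}\mid\mathcal G_{k-1})\ge\frac{1-\varepsilon}m\,(1-h(m))^{j-1}.$$
We couple so that a ball of weight $j$ in bin $i$ implies that chain $i$ undergoes at least $j$ long rounds in this context.

Each ball has its prescribed law given the past, so the balls are independent. The total weight $W$ in one bin satisfies
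$$L^{-1}\ln\mathbb Ee^{yW}\to\delta\Lambda_0(y)\qquad\text{for every real }y.$$
Here $\Lambda_0$ is defined like $\Lambda$, using the truncated weights, and is multiplied by $1-\varepsilon$. It is smooth on $\mathbb R$. As $\varepsilon\to0$ and $j_0\to\infty$, its value and derivative at $x$ tend to those of $\Lambda$. We can therefore choose $\varepsilon$, $j_0$ and $z<\Lambda_0'(x)$ so that
$$z\delta(1-\varepsilon)(u-\delta)/\lambda>d,\qquad b'':=b-\delta\big(x\Lambda_0'(x)-\Lambda_0(x)\big)>b'.$$

Call a bin *heavy* if $W>z\delta L$. By the Gärtner–Ellis theorem [8, Theorem 2.3.6], $W/L$ satisfies a large deviation principle whose rate is the Legendre transform of $\delta\Lambda_0$. So the expected number of heavy bins is at least $K^{b''-o(1)}$.

The contributions of one ball to the bins are negatively associated, because two increasing functions of disjoint coordinates that vanish at zero have product zero. Negative association is preserved by independent unions and by increasing functions of disjoint subfamilies [13]. The number of heavy bins thus has variance at most its mean, and exceeds $2K^{b'}$ w.h.p.

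If some context is finished, the conclusion already holds. Otherwise, a heavy bin either received a ball from a busy context or received all its weight from calm ones. Bins of the first kind give vacancies in distinct contexts in episode $t^*$. Bins of the second kind give distinct chains delayed beyond $t^*$. One of the two kinds has at least $K^{b'}$ members. ∎

To finish, put $B(u)=\int_0^uI(\theta^*v)\,dv$. This function is convex and $B(1)=1$ by (8), so $B(u)\le u$. For small $\gamma$, define $u_\gamma$ by $B(u_\gamma)=2\gamma$. Then $u_\gamma\ge2\gamma$.

Each context of level at least $K/2$ has a contested slot in episode 1 w.h.p. Hence $V^{(1-\gamma)}(1)\ge K/4$ w.h.p. Descend from $u=1-\gamma$ to $u_\gamma$ in finitely many steps of size $\delta$. At each step apply Lemma A.4 with
$$x=\theta^*(u-\delta),\qquad b=B(u)-\gamma,\qquad b'=B(u-\delta)-\gamma.$$
At the end, at least $K^\gamma$ vacancies remain w.h.p., all before the last context. For small $\delta$, the sum of the values $d$ can be made arbitrarily close to
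$$\lambda^{-1}\int_{u_\gamma}^{1-\gamma}v\Lambda'(\theta^*v)\,dv.$$
By (8), this tends to $c$ as $\gamma\to0$. This proves (II). ∎

### A.4 Proof of Estimate (III)

Condition on $\mathcal G_{K-1}$. Of the $U$ permanent agents without a slot, let $Z$ be the number who yield. The other $U-Z$ collide. The count $U$ is nonincreasing, and at most $U$ slots are free.

**Upper bound.** From episode $\sigma$ on, the pool consists of the $R$ permanent agents, and at least $Z$ slots are free. Each yielding agent is the only one to monitor some free slot with probability at least $Z/(eR)$. So $U$ falls by at least $Z^2/(eR)$ in expectation.

The next value of $Z$ has mean at least $p(U-Z)$. Over two episodes, the expected fall in $U$ is therefore at least
$$\frac{Z^2+p^2(U-Z)^2}{eR}\ge\frac{p^2U^2}{2eR}.$$
While $U\ge j_0$, the quantity $1/(U+j_0)$ thus rises by at least $p^2/(8eR)$ in expectation every two episodes. It never exceeds $1/j_0$. Hence $U$ drops below $j_0$ in expected time $O(R/j_0)$. Taking $j_0=1$ gives the bound $O(R)$.

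Now fix $1\le j<j_0$ and let $R\to\infty$. From any state with $U=j$, it takes $O(1)$ expected time until $U$ falls or all $j$ agents yield. The latter state is left with probability $(1+o(1))j^2/R$ per episode. When it is left, with probability $1-o(1)$ exactly one agent adopts a slot, and $U$ falls. The expected time spent at $U=j$ is thus at most $(1+o(1))R/j^2$. Sum over $j$ and let $j_0\to\infty$.

**Lower bound.** Fix an integer $j_0\ge q/p$, and let $f(Z)=\sum_{i\le\min(Z,j_0)}i^{-2}$. We claim that, whenever $U\le R/2$, the expected decrease of $f(Z)$ in one episode is at most $(1+o(1))/R$.

Each of the $U$ agents yields in the next episode independently, with probability at least $p'=\min(p,1/2)$. A decrease requires that one agent adopt a slot and that fewer than $j_0$ of the others yield next. Its probability is at most
$$\frac{U^2}R\Pr\big(\mathrm{Bin}(U-1,p')<j_0\big).$$
Since $f<2$, the claim follows for $U$ above a constant $j_1$.

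For $U\le j_1$, two adoptions have probability $O(R^{-2})$, which settles the case $Z>j_0$. If $Z<\min(U,j_0)$, a back-off increases $f$ with probability bounded below, so the drift is positive. In the remaining cases with $U>0$, we have $Z=U$ or $Z=j_0$. The expected decrease is then at most
$$\frac{ZU}R\cdot q^{U-Z}\cdot\frac1{Z^2}+O(R^{-2})\le\frac1R+O(R^{-2}),$$
because $(1+1/j_0)q\le1$. This proves the claim.

By optional stopping, from any state with $U\le R/2$ and $Z\ge j_0$, the expected remaining time is at least $(1-o(1))Rf(j_0)$.

It remains to reach such a state from $U>R/2$. While $U>R/2$, at least $R/4$ permanent agents collide or at least $R/4$ yield. In the first case $\Omega(R)$ of them back off. In the second, $\Omega(R)$ of them monitor the same resource as another one. Each statement fails with probability $e^{-\Omega(R)}$, by the bounded differences inequality. None of these agents holds a slot in the next episode.

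So w.h.p. either $U$ stays above $R/2$ for $2R>\pi^2R/6$ episodes, or its first value at most $R/2$ is $\Omega(R)$. In the latter case, $Z\ge j_0$ one episode later w.h.p. Letting $j_0\to\infty$ proves (III). ∎
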